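\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\swapnumbers
\newtheorem{proposition}{Proposition}
\newtheorem{example}[proposition]{Example}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf Limit copulas of diffuse maxima and minima\\ in monotone shock models}\\[8mm]
{\bf Abstract}
\end{center}

{\small\noindent
Marshall, maxmin and reflected maxmin (RMM) copulas describe maxima and minima of independent shocks. We study maxima and minima of arbitrary increasing functions of common independent shocks. Such a maximum or minimum is called diffuse if its terms are individually negligible and it has the same limit law as if they were independent. This is a condition on each component separately, yet it fixes the form of every joint limit. The diffuse maxima are jointly max-infinitely divisible, the diffuse minima are jointly min-infinitely divisible, and the two groups are independent. All such laws occur. The independence fails if the terms are merely associated. When one fixed shock is added as a term to a diffuse maximum and a diffuse minimum, the limit is the maxmin model. When a diffuse maximum is paired with an arbitrary increasing variable, the limit copulas are exactly the left tail decreasing ones. The main tool is a stability theorem for the Harris inequality: among a fixed number of increasing events, the almost uncorrelated pairs can be made to depend on disjoint sets of shocks with little change in the joint law.
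}

\section{Introduction}

A shock model explains the dependence between the components of a system by the independent causes that they share. In the model of Marshall and Olkin \cite{MaOl}, written here with maxima, two components are given by $\max\{Z_1,Z_3\}$ and $\max\{Z_2,Z_3\}$, where $Z_1,Z_2,Z_3$ are independent. Its copulas are the Marshall copulas \cite{Mars}. Omladi\v{c} and Ru\v{z}i\'{c} \cite{OmRu} replaced the second maximum by a minimum and obtained the maxmin copulas. Ko\v{s}ir and Omladi\v{c} \cite{KoOm} showed that a reflection in one variable brings these to the form
\begin{equation}\label{rmm}
  C_{f,g}(u,v)=\max\{0,uv-f(u)g(v)\},
\end{equation}
and presented the resulting reflected maxmin (RMM) copulas as the negatively dependent counterpart of the Marshall copulas. Versions with more shocks, or with dependent idiosyncratic shocks, are treated in \cite{DuOmOrRu,KoKoMoOm,ViOm}.

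In a large system the terms of a maximum or minimum are seldom the shocks themselves. They are lifetimes of subsystems, or values of positions, and each is a complicated increasing function of many shocks. Two components may also group the same shocks in unrelated ways. One would like to know whether the simple models above still describe such a system, and which other copulas can appear.

We answer this for components that are \emph{diffuse}. This means that the terms of the maximum (or minimum) are individually negligible, and that it has the limit law it would have if they were independent. All terms are increasing functions of the same independent shocks, and nothing else is assumed about the joint behavior of different components. For two components with continuous limit margins, the possible limit copulas are exactly the following.

\begin{center}
\begin{tabular}{lll}
first component & second component & limit copulas\\ \hline
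diffuse maximum & diffuse maximum & the max-infinitely divisible ones\\
diffuse maximum & diffuse minimum & the product copula $\Pi$ only\\
diffuse maximum & any increasing variable & the left tail decreasing ones
\end{tabular}
\end{center}

The first two rows hold for any number of components (Theorem \ref{thm:main}). Max-infinitely divisible laws are the laws of maxima of Poisson streams of shocks \cite{BaRe}, so the Marshall--Olkin mechanism is forced by conditions on the margins alone. Maxmin dependence behaves in the opposite way, since diffuse components cannot produce it at all. It appears when a fixed shock enters both components as a term of its own. The limit is then precisely the model behind \eqref{rmm}, and the independence of its three ingredients is a conclusion and not an assumption (Corollary \ref{cor:rmm}). The third row (Theorem \ref{thm:ltd}) characterizes by shocks a dependence concept of Esary and Proschan \cite{EsPr}. We do not characterize the copulas of two arbitrary increasing variables.

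The closest limit theorems that we know need joint assumptions. Balkema and Resnick \cite{BaRe} obtain max-infinitely divisible limits from independent random \emph{vectors}, so that all components are split into independent pieces in the same way. Davis \cite{Dav} proves asymptotic independence of the maximum and minimum of a stationary sequence under a mixing condition that involves both tails together. The standard substitute for independence in shock models is association \cite{EsPrWa,New}, but our independence theorem is false for associated variables (Example \ref{ex:assoc}). Kahn \cite{Kah} found an associated law that does not come from increasing functions of finitely many independent variables, and Gladkov \cite{Gla} proved that it is not a limit of such laws either. Our results show that the two classes also have different extreme value limits.

The proofs rest on the equality case of the Harris inequality: two increasing events on a discrete cube are uncorrelated only if they depend on disjoint sets of coordinates. Nothing of the kind holds literally for almost uncorrelated events. Majority and tribes, for instance, are almost uncorrelated although each uses all coordinates equally; see \cite{KaKeMo,Tal} for this example and for the known lower bounds on correlation. Theorem \ref{thm:sep} shows that the equality case is nevertheless stable at the level of joint laws.

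Section \ref{sec:models} contains the definitions and some inequalities. The stability theorem is proved in Section \ref{sec:sep}, and it is applied to counts of rare events in Section \ref{sec:counts}. Section \ref{sec:limits} treats diffuse maxima and minima, and Section \ref{sec:ltd} treats the case where only one component is diffuse.

\section{Shock models revisited}\label{sec:models}

A \emph{monotone shock model} is built on finitely many independent real random variables, the \emph{shocks}. A random variable is \emph{increasing} if it is a Borel function of the shocks that is nondecreasing in each of them. Decreasing variables are defined likewise, and an event is increasing or decreasing if its indicator is. We write $\Cov(A,B)$ for the covariance of the indicators of two events. We use two classical results.
\begin{description}
\item[(H)] Bounded increasing variables have nonnegative covariance \cite{EsPrWa,Har}.
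\item[(S)] Let $\mu,\nu$ be probability measures on a finite partially ordered set with $\mu(U)\le\nu(U)$ for all increasing sets $U$. Then there is a random pair $w^*\le w$ such that $w^*$ has law $\mu$ and $w$ has law $\nu$ \cite{Str}.
\end{description}

We consider sequences of models indexed by $n$. The number of shocks and their laws may depend on $n$. Variables with the same index $n$ belong to the same model, and the index $j$ below ranges over a finite set that may depend on $n$.

\medskip\noindent\textbf{Definition.}
Let the variables $X_{nj}$ be increasing. We call $X_n=\max_jX_{nj}$ a \emph{diffuse maximum} with limit d.f.\ $F$ if it converges in distribution to $F$ and, at each continuity point $x$ of $F$ with $F(x)>0$,
\begin{description}
\item[(D1)] $\max_j\PP(X_{nj}>x)\to0$,
\item[(D2)] $\prod_j\PP(X_{nj}\le x)\to F(x)$.
\end{description}
Similarly, $Y_n=\min_jY_{nj}$ with increasing $Y_{nj}$ is a \emph{diffuse minimum} with limit d.f.\ $G$ if it converges in distribution to $G$, and $\max_j\PP(Y_{nj}\le y)\to0$ and $\prod_j\PP(Y_{nj}>y)\to1-G(y)$ at each continuity point $y$ with $G(y)<1$.

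\medskip\noindent\textbf{Comment.}
Condition \textbf{(D2)} is automatic if the terms are independent. For instance, arrange the shocks in a matrix, let $X_{nj}$ be an increasing function of row $j$, and let $Y_{nj}$ be an increasing function of column $j$. Then every term of the maximum shares a shock with every term of the minimum. The definition also allows the terms of one component to share shocks. Since a term may itself be a maximum over a block, clustering of extremes is not excluded.

\medskip
Fixing a threshold leads to the following notion. An array of events $A_{nj}$, all increasing or all decreasing, with \emph{count} $N_n=\sum_j\one_{A_{nj}}$, is \emph{Poissonian with mean} $\lambda\in[0,\infty)$ if
\[
 \max_j\PP(A_{nj})\to0,\qquad \sum_j\PP(A_{nj})\to\lambda,\qquad \PP(N_n=0)\to e^{-\lambda}.
\]
For $x$ and $y$ as in the definition, the arrays $\{X_{nj}>x\}$ and $\{Y_{nj}\le y\}$ are Poissonian with means $-\log F(x)$ and $-\log(1-G(y))$.

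\begin{lemma}\label{lem:group}
Split a Poissonian array, for each $n$, into $r$ groups whose sums of probabilities converge to $\lambda_1,\dots,\lambda_r$. Let $B_{nj}$ be the union of the events of group $j$. Then each group is a Poissonian array, $\Cov(B_{ni},B_{nj})\to0$ for $i\ne j$, and
\[
 \limsup_n\PP\Bigl(N_n\ne\sum_j\one_{B_{nj}}\Bigr)\le\frac12\sum_j\lambda_j^2 .
\]
For every $r$ there is a splitting with all $\lambda_j=\lambda/r$.
\end{lemma}

\begin{proof}
By \textbf{(H)} we have $\liminf\PP(B_{nj}^c)\ge e^{-\lambda_j}$ and
\[
 \PP(N_n=0)\ge\PP(B_{ni}^c\cap B_{nj}^c)\prod_{k\ne i,j}\PP(B_{nk}^c)\ge\prod_k\PP(B_{nk}^c).
\]
The left side tends to $\prod_ke^{-\lambda_k}>0$. Hence $\PP(B_{nj}^c)\to e^{-\lambda_j}$ and the covariances tend to $0$. The variable $N_n-\sum_j\one_{B_{nj}}$ is a nonnegative integer, and its mean tends to $\sum_j(\lambda_j-1+e^{-\lambda_j})\le\frac12\sum_j\lambda_j^2$. The last claim follows from $\max_j\PP(A_{nj})\to0$.
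\end{proof}

The next inequality and its proof follow Newman \cite{New}.

\begin{lemma}\label{lem:newman}
Let $U$ and $V$ be random vectors whose coordinates are bounded, integer valued, and each either increasing or decreasing. If $h$ and $h'$ take values in $[0,1]$, then
\[
 |\Cov(h(U),h'(V))|\le\sum_{a,b}|\Cov(U_a,V_b)|.
\]
\end{lemma}

\begin{proof}
After changing signs we may assume that all coordinates are increasing. Put $\bar U=\sum_aU_a$ and $\bar V=\sum_bV_b$. The variables $\bar U\pm h(U)$ and $\bar V\pm h'(V)$ are increasing. Apply \textbf{(H)} to the two pairs with equal signs and add, then do the same with opposite signs. This gives $\Cov(\bar U,\bar V)\pm\Cov(h(U),h'(V))\ge0$.
\end{proof}

Most of the work is done in \emph{coin models}, where the shocks $x_1,\dots,x_s$ are uniform on $\{-1,1\}$. For a set $R$ of coins, $\EE[h\,|\,R]$ denotes the conditional expectation given their values, and $\widehat h(R)=\EE[h\prod_{k\in R}x_k]$. Parts \textbf{(a)} and \textbf{(b)} of the next lemma are known (cf.\ \cite{GaPe} and \cite{ImMoRu,Tal}).

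\begin{lemma}\label{lem:cube}
The following hold in a coin model.
\begin{description}
\item[(a)] Let sets of coins $K_i$ have weights $t_i\ge0$, and suppose that the sets containing any given coin have total weight at most $\tau$. Then $\sum_it_i\Var\EE[h\,|\,K_i]\le\tau\Var h$. In particular, $\sum_j\Var\EE[h\,|\,R_j]\le\Var h$ for disjoint sets $R_j$.
\item[(b)] If $\PP(A)=b>0$, then $\sum_l\EE[x_l\,|\,A]^2\le2\log(1/b)$.
\item[(c)] Let $0<c<1$ and $\PP(A)=b\le\min\{c^2,e^{-4}\}$. If the sets $R_j$ are disjoint and $g_j=\PP(A\,|\,R_j)$, then $\sum_j\Var(g_j\wedge c)\le4cb$.
\end{description}
\end{lemma}

\begin{proof}
Part \textbf{(a)} follows from $\Var\EE[h\,|\,K]=\sum_{\emptyset\ne R\subseteq K}\widehat h(R)^2$.

For the other parts we may assume $b>0$. Subadditivity of entropy, applied to the uniform law on $A$, gives
\begin{equation}\label{entropy}
 \sum_j\EE\,\varphi(g_j)\le b\log\frac1b,\qquad\text{where }\ \varphi(t)=t\log\frac tb-t+b.
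\end{equation}
For single coins, \eqref{entropy} and Pinsker's inequality yield \textbf{(b)}. The quotient
\[
 \frac{\varphi(t)}{(t-b)^2}=\int_0^1\frac{1-u}{b+u(t-b)}\,du
\]
decreases in $t$, while $\varphi$ increases on $[b,\infty)$. Therefore $(t\wedge c-b)^2\le c^2\varphi(t)/\varphi(c)$ for all $t\ge0$. The assumptions of \textbf{(c)} give $\varphi(c)\ge c(\log(c/b)-1)\ge\frac c4\log(1/b)$, so \textbf{(c)} follows from \eqref{entropy}.
\end{proof}

\section{Separating almost uncorrelated events}\label{sec:sep}

Let $f$ be an increasing $\{0,1\}$-valued function of coins. Coin $k$ is \emph{pivotal} if changing it changes $f$. We write $\widehat f(k)$ and $\widehat f(k,l)$ for the coefficients of $\{k\}$ and $\{k,l\}$, $k\ne l$. Then
\begin{equation}\label{pivotal}
 \widehat f(k)=\tfrac12\PP(k\text{ is pivotal}),\qquad
 \widehat f(k,l)=\widehat f(k)\,\EE[x_l\,|\,k\text{ is pivotal}],
\end{equation}
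where the last product is $0$ if $\widehat f(k)=0$. If $g$ is another such function, conditioning on $x_k$ and using \textbf{(H)} gives $\Cov(f,g)\ge\widehat f(k)\widehat g(k)$. So, if $\Cov(f,g)=0$, then $f$ and $g$ depend on disjoint sets of coins.

Given $m$ such functions $f_1,\dots,f_m$, let $\Phi(x)$ be the standard basis vector of $\mathbb{R}^{2^m}$ indexed by $(f_1(x),\dots,f_m(x))$. Thus $\EE\Phi$ is their joint law, and $\sum_R|\widehat\Phi(R)|^2=1$ in the Euclidean norm. We first find two coins that play nearly the same role, with a \emph{relative} error for each $f_a$.

\begin{lemma}\label{lem:pair}
Let $\gamma=1/(4(2^m+m))$, let the number $s$ of coins be large enough in terms of $m$, and put $\theta=s^{-\gamma}$. Suppose that no $\widehat f_a(k)$ lies in $(0,s^{-3})$. Then there are coins $k\ne l$ such that
\begin{gather}
 |\widehat f_a(k)-\widehat f_a(l)|\le\theta\widehat f_a(k),\qquad |\widehat f_a(k,l)|\le\theta\widehat f_a(k)\qquad\text{for all }a,\label{relative}\\
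 |\widehat\Phi(k)|^2\le\frac4s,\qquad |\widehat\Phi(k)-\widehat\Phi(l)|^2\le\frac{\theta^2}s,\qquad |\widehat\Phi(k,l)|^2\le\frac{\theta^2}s.\label{absolute}
\end{gather}
\end{lemma}

\begin{proof}
The numbers $|\widehat\Phi(k)|^2+\sum_{l\ne k}|\widehat\Phi(k,l)|^2$ have sum at most $2$, so for at least $s/2$ coins this number is at most $4/s$. We sort these coins into classes. Partition the ball of radius $2/\sqrt s$ into $O(\theta^{-2^m})$ sets of diameter at most $\theta/\sqrt s$, and record which set contains $\widehat\Phi(k)$. For each $a$, record either that $\widehat f_a(k)=0$ or the integer part of $\log_{1+\theta}\widehat f_a(k)$, which takes $O(\theta^{-1}\log s)$ values. There are $O(s^{1/4}\log^ms)$ classes, with constants depending only on $m$. So, for large $s$, one of them has more than $\sqrt s$ elements.

Fix $k$ in this class. Every other $l$ in it satisfies the required inequalities, except possibly those for $\widehat f_a(k,l)$ and $\widehat\Phi(k,l)$. By \eqref{pivotal} and Lemma \ref{lem:cube}\textbf{(b)}, the former fail for at most $6m\theta^{-2}\log s$ coins $l$. The latter fails for at most $4\theta^{-2}$ coins. Since $\theta^{-2}\le s^{1/6}$, a suitable $l$ remains.
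\end{proof}

We now remove coins one at a time by random substitutions. Random identification of the variables of a monotone function is used for another purpose in \cite{BrGuSa}. Here the substitutions are chosen so that every covariance between two of the functions is a supermartingale.

\begin{theorem}\label{thm:sep}
For every $m$ and $\varepsilon>0$ there is a $\delta>0$ with the following property. For any increasing events $A_1,\dots,A_m$ of a monotone shock model there are increasing events $A_1',\dots,A_m'$ of a coin model such that
\begin{description}
\item[(a)] the laws of $(\one_{A_a})_{a\le m}$ and $(\one_{A_a'})_{a\le m}$ are within $\varepsilon$ in total variation;
\item[(b)] $A_a'$ and $A_b'$ depend on disjoint sets of coins whenever $a\ne b$ and $\Cov(A_a,A_b)\le\delta$.
\end{description}
\end{theorem}

\begin{proof}
We will choose a large integer $s_0$ in terms of $m$ and $\varepsilon$, and put $\delta=4^{-s_0}/(4m^2)$.

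Write each shock as the quantile transform of a uniform variable, and regard the binary digits of these variables as a sequence of coins. The conditional probability of $A_a$ given the first $s$ coins is increasing, and it tends to $\one_{A_a}$ almost surely. Let $f_a$ be the indicator that it exceeds $1/2$. For large $s>s_0$ the law of $(f_a)$ is within $\varepsilon/2$ of the original law, and $\Cov(f_a,f_b)\le2\delta$ for the pairs in \textbf{(b)}. We pass from $s$ coins to $s-1$ coins in two random steps, and repeat this until $s_0$ coins are left.

\emph{Cleaning.} As long as $0<\widehat f_a(k)<s^{-3}$ for some $a$ and $k$, fix $x_k$ at a random sign in $f_a$, and leave the other functions unchanged. Each pair $(a,k)$ is treated at most once, and $f_a$ changes on a set of probability $\widehat f_a(k)$. So the joint law moves by at most $ms^{-2}$ in total variation. For $b\ne a$, one such substitution lowers $\Cov(f_a,f_b)$, on average, by the mean of the conditional covariance of $f_a$ and $f_b$ given all coins but $x_k$. This amount is nonnegative.

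\emph{Merging.} Take $k,l$ from Lemma \ref{lem:pair} and let $\rho=2\theta^2$, which is less than $1$ for large $s_0$. Make one of the following substitutions, the same in all functions.
\begin{itemize}
\item With probability $\rho/2$ for each sign, put $x_k=\pm1$.
\item With probability $(1-\rho)/2$, put $x_l=x_k$.
\item With probability $(1-\rho)/4$ for each sign, put $(x_k,x_l)=\pm(1,-1)$ and add a dummy coin.
\end{itemize}
In each case we get increasing functions of $s-1$ coins. The mean of any function $h$ changes by an amount $\Delta h$, equal respectively to
\[
 \pm\widehat h(k),\qquad \widehat h(k,l),\qquad -\widehat h(k,l)\pm\bigl(\widehat h(k)-\widehat h(l)\bigr).
\]
Let $\mathsf E$ denote the average over the substitution. Then $\mathsf E\,\Delta h=0$ and
\begin{align*}
 \mathsf E[\Delta g\,\Delta h]=\rho\,\widehat g(k)\widehat h(k)&+(1-\rho)\,\widehat g(k,l)\widehat h(k,l)\\
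 &+\tfrac12(1-\rho)\bigl(\widehat g(k)-\widehat g(l)\bigr)\bigl(\widehat h(k)-\widehat h(l)\bigr).
\end{align*}
From \eqref{relative} and \eqref{absolute} we obtain
\[
 \mathsf E[\Delta f_a\,\Delta f_b]\ge\bigl(2\theta^2-\tfrac32\theta^2\bigr)\widehat f_a(k)\widehat f_b(k)\ge0,
 \qquad \mathsf E|\Delta\Phi|^2\le10s^{-1-2\gamma}.
\]
Since $\mathsf E\,\Delta(f_af_b)=0$, the average of the new covariance is $\Cov(f_a,f_b)-\mathsf E[\Delta f_a\,\Delta f_b]\le\Cov(f_a,f_b)$.

\emph{Conclusion.} All cleaning steps together move the law by at most $m/s_0$. The changes $\Delta\Phi$ are martingale differences, so their sum has mean square at most $10\sum_{s>s_0}s^{-1-2\gamma}$. Neither bound depends on the initial number of coins. Choose $s_0$ so large that Lemma \ref{lem:pair} applies for all $s>s_0$, and that the law moves by at most $\varepsilon/2$ with probability at least $3/4$.

On $s_0$ coins every covariance $\Cov(f_a,f_b)$ is a nonnegative integer multiple of $4^{-s_0}$. For a pair in \textbf{(b)} its expected value is at most $2\delta$, so it is nonzero with probability at most $1/(2m^2)$. Thus, with positive probability, \textbf{(a)} holds and all these covariances vanish. As observed after \eqref{pivotal}, this gives \textbf{(b)}.
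\end{proof}

\section{Joint limits of Poissonian arrays}\label{sec:counts}

Fix $L\ge1$. An \emph{exact array} of length $r$ consists of events $A_1,\dots,A_r$ of a coin model, all increasing or all decreasing, which depend on disjoint sets of coins $R_1,\dots,R_r$ and have probabilities $b_j\le L/r$. Its count $S$ satisfies $\EE S^2\le L+L^2$.

For an increasing exact array we use a monotone coupling of the kind familiar from the Stein--Chen method \cite{BaHoJa}. If $b_j>0$, then \textbf{(H)} and \textbf{(S)} give a random pair $w^*\le w$ in $\{-1,1\}^{R_j}$ with $w^*$ uniform and $w$ uniform on $A_j$. Let $\eta$ be an independent uniform configuration of the other coins, and put $\omega=(w,\eta)$, $\omega^*=(w^*,\eta)$. For a quantity $W$ depending on $(j,w^*,w,\eta)$, write
\[
 \langle W\rangle=\sum_jb_j\,\EE\, W(j,w^*,w,\eta).
\]
This is integration with respect to a measure of mass at most $L$. For every function $h$ with values in $[0,1]$,
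\begin{equation}\label{palm}
 \EE[Sh]=\langle h(\omega)\rangle,\qquad
 \bigl\langle\,\bigl|\EE[h\,|\,R_j](w^*)-\EE h\bigr|\,\bigr\rangle\le\frac L{\sqrt r}.
\end{equation}
The inequality follows from the Cauchy--Schwarz inequality and Lemma \ref{lem:cube}\textbf{(a)}.

Now let $\{1,\dots,d\}$ be the disjoint union of $\mathcal U$ and $\mathcal D$. Arrays indexed by $\mathcal U$ will be increasing, and those indexed by $\mathcal D$ decreasing. We write $z^k=\prod_\beta z_\beta^{k_\beta}$ for $z\in(0,1]^d$ and $k\in\mathbb{N}_0^d$.

\begin{proposition}\label{prop:exact}
Let $S=(S_1,\dots,S_d)$ be the counts of $d$ exact arrays of length $r$ in the same coin model, and let $\alpha\in\mathcal U$. For large $r$ there is a measure $\nu_\alpha$ on $\mathbb{N}_0^d$ of mass at most $L$, concentrated on the points $k$ with $k_\alpha=1$ and $k_\beta=0$ for all $\beta\in\mathcal D$, such that
\[
 \EE[S_\alpha z^S]=\EE[z^S]\sum_k\nu_\alpha(k)z^k+O(r^{-1/12})\qquad\text{for }z\in(0,1]^d.
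\]
The implied constant and the lower bound on $r$ depend only on $L$ and $d$.
\end{proposition}

\begin{proof}
Denote the events of array $\beta$ by $A_i^\beta$ and their sets of coins by $R_i^\beta$. We omit the superscript $\alpha$, and use the above coupling for array $\alpha$. Put $c=r^{-1/6}$ and assume $L/r\le\min\{c^2,e^{-4}\}$. Define
\[
 g_{ij}^\beta=\PP(A_i^\beta\,|\,R_j),\qquad I_\beta=\{i\,;\,g_{ij}^\beta(w)>c\}.
\]
The function $g_{ij}^\beta$ depends only on the coins in $R_j\cap R_i^\beta$. Let
\[
 T_\beta=\sum_{i\in I_\beta}\one_{A_i^\beta}(\omega)\quad\text{for }\beta\in\mathcal U,\qquad T_\beta=0\quad\text{for }\beta\in\mathcal D.
\]
Note that $I_\alpha=\{j\}$ and $T_\alpha=1$. We take for $\nu_\alpha$ the distribution of $T$ under $\langle\cdot\rangle$. We will show that $S(\omega)$ is close to $S(\omega^*)+T$, and that these two summands are almost independent.

\emph{Step 1: preliminary bounds.} Lemma \ref{lem:cube}\textbf{(a)} gives
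\begin{equation}\label{squares}
 \Bigl\langle\sum_ig_{ij}^\beta(w^*)^2\Bigr\rangle\le\frac Lr\sum_{i,j}\bigl(\PP(A_i^\beta)^2+\Var g_{ij}^\beta\bigr)=O(r^{-1}).
\end{equation}
Let $t_{ij}=\PP(A_j\cap\{g_{ij}^\beta>c\})$. Then $t_{ij}\le\PP(A_j\cap A_i^\beta)/c$. The counts have bounded second moments, so the Cauchy--Schwarz inequality yields
\begin{equation}\label{weights}
 \max_j\sum_it_{ij}+\max_i\sum_jt_{ij}=O(c^{-1}r^{-1/2}),\qquad
 \langle|I_\beta|\rangle=\sum_{i,j}t_{ij}=O(c^{-1}).
\end{equation}
Next, $g_{ij}^\beta\wedge c$ is monotone and depends only on coins in $R_i^\beta$. Hence
\begin{align}
 \Bigl\langle\sum_i\bigl|g_{ij}^\beta(w)\wedge c-g_{ij}^\beta(w^*)\wedge c\bigr|\Bigr\rangle
 &=\sum_{i,j}\bigl|\Cov\bigl(\PP(A_j\,|\,R_i^\beta),\,g_{ij}^\beta\wedge c\bigr)\bigr|\notag\\
 &\le\Bigl(\sum_jb_j\Bigr)^{1/2}\Bigl(4c\sum_i\PP(A_i^\beta)\Bigr)^{1/2}\le2L\sqrt c,\label{light}
\end{align}
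by the Cauchy--Schwarz inequality and parts \textbf{(a)} and \textbf{(c)} of Lemma \ref{lem:cube}.

\emph{Step 2: the change in the counts.} For $\beta\in\mathcal U$,
\[
 S_\beta(\omega)-S_\beta(\omega^*)-T_\beta
 =\sum_{i\notin I_\beta}\bigl(\one_{A_i^\beta}(\omega)-\one_{A_i^\beta}(\omega^*)\bigr)-\sum_{i\in I_\beta}\one_{A_i^\beta}(\omega^*).
\]
Both sums are nonnegative. Averaging over $\eta$ replaces each indicator by the corresponding value of $g_{ij}^\beta$. For $i\notin I_\beta$ we have $g_{ij}^\beta(w^*)\le g_{ij}^\beta(w)\le c$, so the integral of the first sum is at most $2L\sqrt c$ by \eqref{light}. The integral of the second is $O((cr)^{-1/2})$ by the Cauchy--Schwarz inequality, \eqref{squares} and \eqref{weights}.

For $\beta\in\mathcal D$ we have $S_\beta(\omega)\le S_\beta(\omega^*)$. With $g=g_{ij}^\beta$,
\[
 g(w^*)-g(w)\le\bigl(g(w^*)\wedge c-g(w)\wedge c\bigr)+g(w^*)^2/c.
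\]
So $\langle S_\beta(\omega^*)-S_\beta(\omega)\rangle\le2L\sqrt c+O((cr)^{-1})$ by \eqref{light} and \eqref{squares}. The counts are integers, so the event $S(\omega)\ne S(\omega^*)+T$ has measure $O(r^{-1/12})$. By \eqref{palm},
\begin{equation}\label{shift}
 \EE[S_\alpha z^S]=\langle z^Tz^{S(\omega^*)}\rangle+O(r^{-1/12}).
\end{equation}

\emph{Step 3: decoupling.} Fix $j,w^*,w$. The sets $I_\beta$ are then fixed, and all coordinates of $T$ and $S(\omega^*)$ are monotone in $\eta$. By Lemma \ref{lem:newman},
\begin{equation}\label{decouple}
 \bigl|\Cov_\eta(z^T,z^{S(\omega^*)})\bigr|\le\sum_{\beta\in\mathcal U}\sum_{\gamma=1}^d\sum_{i\in I_\beta}
 \bigl|\Cov_\eta\bigl(\one_{A_i^\beta}(\omega),S_\gamma(\omega^*)\bigr)\bigr|.
\end{equation}
Fix $\beta$ and $\gamma$. Since $A_i^\beta$ depends only on $R_i^\beta$, the term with index $i$ is at most $V_{ij}(w^*)^{1/2}$, where
\[
 V_{ij}=\Var\bigl(\EE[S_\gamma\,|\,R_j\cup R_i^\beta]\,\big|\,R_j\bigr).
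\]
The set $I_\beta$ may be correlated with $w^*$, so we first show that the $V_{ij}$ are nearly constant. As the sets $R_k^\gamma$ are disjoint,
\[
 V_{ij}=\sum_kv_{ijk},\qquad v_{ijk}=\Var\bigl(\PP(A_k^\gamma\,|\,R_j\cup R_i^\beta)\,\big|\,R_j\bigr).
\]
The summand $v_{ijk}$ depends only on $R_j\cap R_k^\gamma$, so the summands are independent. Lemma \ref{lem:cube}\textbf{(a)}, applied conditionally on $R_j$ to the disjoint sets $R_i^\beta\setminus R_j$, gives $\sum_iv_{ijk}\le g_{kj}^\gamma$. Therefore
\[
 \sum_i\Var V_{ij}\le\sum_{i,k}\EE v_{ijk}^2\le\sum_k\EE\bigl[(g_{kj}^\gamma)^2\bigr],
\]
and $\langle\sum_i(V_{ij}(w^*)-\EE V_{ij})^2\rangle=O(r^{-1})$ by \eqref{squares}. Together with \eqref{weights} and $\EE V_{ij}\le\Var\EE[S_\gamma\,|\,R_j\cup R_i^\beta]$, this yields
\[
 \Bigl\langle\sum_{i\in I_\beta}V_{ij}(w^*)\Bigr\rangle\le O((cr)^{-1/2})+\sum_{i,j}t_{ij}\Var\EE[S_\gamma\,|\,R_j\cup R_i^\beta].
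\]
A coin belongs to at most one $R_j$ and at most one $R_i^\beta$. By \eqref{weights}, Lemma \ref{lem:cube}\textbf{(a)} applies to the last sum with $\tau=O(c^{-1}r^{-1/2})$. So the right side is $O(c^{-1}r^{-1/2})$. Using the Cauchy--Schwarz inequality and \eqref{weights} once more,
\[
 \Bigl\langle\sum_{i\in I_\beta}V_{ij}(w^*)^{1/2}\Bigr\rangle=O(c^{-1}r^{-1/4})=O(r^{-1/12}).
\]
By \eqref{decouple} and then \eqref{palm},
\begin{align*}
 \langle z^Tz^{S(\omega^*)}\rangle&=\bigl\langle z^T\,\EE[z^S\,|\,R_j](w^*)\bigr\rangle+O(r^{-1/12})\\
 &=\langle z^T\rangle\,\EE[z^S]+O(r^{-1/12}).
\end{align*}
In view of \eqref{shift}, this proves the claim.
\end{proof}

The laws in the next theorem are the classical multivariate Poisson laws \cite{DwTe}. Its hypothesis concerns one array at a time.

\begin{theorem}\label{thm:counts}
Consider $d$ Poissonian arrays in the same sequence of monotone shock models, increasing for indices in $\mathcal U$ and decreasing for indices in $\mathcal D$. Every subsequential limit in distribution $N=(N_1,\dots,N_d)$ of their counts has a representation
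\[
 N_\alpha=\sum_{K\ni\alpha}\xi_K,
\]
where the $\xi_K$, $\emptyset\ne K\subseteq\{1,\dots,d\}$, are independent Poisson variables with means $c_K\ge0$, and $c_K=0$ whenever $K$ meets both $\mathcal U$ and $\mathcal D$.
\end{theorem}

\begin{proof}
Let $L$ be the largest mean of the arrays plus $2$. Given $r$, split each array into $r$ groups of equal limiting mean, as in Lemma \ref{lem:group}. For large $n$ in the subsequence, apply Theorem \ref{thm:sep} with $m=dr$ and $\varepsilon=1/r$ to the unions of the groups, using complements for the decreasing arrays. Within each array all covariances are at most $\delta$. We therefore obtain $d$ exact arrays of length $r$ in one coin model. By Lemma \ref{lem:group}, the law of their counts $S^{(r)}$ is within $O(1/r)$ of the law of $N$ in total variation.

Let $\Gamma(z)=\EE z^N$ for $z\in(0,1)^d$, and let $\alpha\in\mathcal U$. Along a subsequence of $r$, the measures from Proposition \ref{prop:exact} converge pointwise to a measure $\nu_\alpha$. The function $k\mapsto k_\alpha z^k$ is bounded and $\sum_kz^k<\infty$, so we may pass to the limit:
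\[
 z_\alpha\frac{\partial\log\Gamma}{\partial z_\alpha}(z)=\sum_k\nu_\alpha(k)z^k.
\]
Reversing all coins gives the same for $\alpha\in\mathcal D$, with the roles of $\mathcal U$ and $\mathcal D$ exchanged.

Since $k_\alpha=1$ on the support of $\nu_\alpha$, the function $\log\Gamma$ is affine in each variable. It tends to $0$ at $(1,\dots,1)$, so
\[
 \log\Gamma(z)=\sum_{K\ne\emptyset}c_K\Bigl(\prod_{\alpha\in K}z_\alpha-1\Bigr)
\]
for some real $c_K$. Comparing coefficients, $c_K=\nu_\alpha(\one_K)$ for any $\alpha\in K$. Hence $c_K\ge0$, and $c_K=0$ if $K$ meets both $\mathcal U$ and $\mathcal D$. This is the generating function of the stated representation.
\end{proof}

We will use the following observation about this representation:
\begin{equation}\label{nested}
 \text{if $N_\alpha\le N_\beta$ a.s., $c_K>0$ and $\alpha\in K$, then $\beta\in K$.}
\end{equation}
Indeed, with positive probability $\xi_K$ is the only nonzero summand.

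\section{Limit copulas of maxima and minima}\label{sec:limits}

A random vector $X$ with d.f.\ $H$ is \emph{max-infinitely divisible} if $H^t$ is a d.f.\ for every $t>0$. A vector $Y$ is \emph{min-infinitely divisible} if $-Y$ is max-infinitely divisible.

\begin{theorem}\label{thm:main}
In a sequence of monotone shock models, let each coordinate of $X_n\in\mathbb{R}^p$ be a diffuse maximum and each coordinate of $Y_n\in\mathbb{R}^q$ a diffuse minimum. Then every subsequential limit in distribution $(X,Y)$ of $(X_n,Y_n)$ has the following properties:
\begin{description}
\item[(a)] $X$ and $Y$ are independent;
\item[(b)] $X$ is max-infinitely divisible and $Y$ is min-infinitely divisible.
\end{description}
Conversely, every law satisfying \textbf{(a)} and \textbf{(b)} is the limit of such a sequence.
\end{theorem}

\begin{proof}
Denote the limit margins by $F_i$ and $G_i$. All thresholds below are continuity points of the corresponding margins. Counts of Poissonian arrays are tight, so we can always pass to a further subsequence and apply Theorem \ref{thm:counts}.

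\textbf{(a)} Suppose that all $F_i(x_i)>0$ and all $G_i(y_i)<1$. The event $\{X_n\le x\}$ says that the counts of $p$ increasing Poissonian arrays vanish, and $\{Y_n>y\}$ says the same of $q$ decreasing ones. By Theorem \ref{thm:counts},
\[
 \PP(X\le x,\,Y>y)=\PP(X\le x)\,\PP(Y>y).
\]
For the remaining thresholds both sides are $0$.

\textbf{(b)} Let $H$ be the d.f.\ of $X$ and let $t>0$. The function $H^t$ is right continuous and has the correct limits. It remains to show that it assigns nonnegative volume to a box $(a,b]$, where we may assume that all $F_i(b_i)>0$. Apply Theorem \ref{thm:counts} to the exceedances of all $b_i$ and of those $a_i$ with $F_i(a_i)>0$. Denote the limit counts by $N_{i,b_i}$ and $N_{i,a_i}$. Let $N^t$ be the vector with the same representation, but with means $tc_K$. If $F_i(a_i)=0$, put $N^t_{i,a_i}=\infty$. At each vertex $x$ of the box,
\[
 H(x)^t=\PP(N^t_{i,x_i}=0\text{ for all }i).
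\]
We have $N_{i,b_i}\le N_{i,a_i}$, and by \eqref{nested} the same holds for $N^t$. So the $H^t$-volume of the box equals $\PP(N^t_{i,b_i}=0<N^t_{i,a_i}\text{ for all }i)\ge0$. The argument for $Y$ is symmetric.

For the converse, let $H$ be max-infinitely divisible. By the Glivenko--Cantelli theorem there is a d.f.\ $H_n$ with finitely many atoms $a_k$, of masses $p_k$, such that $|H_n-H^{1/n}|\le n^{-2}$. Take independent $\{0,1\}$-valued shocks $\zeta_{kj}$, $j\le n$, with $\PP(\zeta_{kj}=0)=e^{-p_k}$. Let $X_{nj}$ be the coordinatewise maximum of $(-n,\dots,-n)$ and those $a_k$ for which $\zeta_{kj}=1$. These vectors are increasing, independent and identically distributed. For each $x$ and large $n$,
\[
 \PP\bigl(\max_jX_{nj}\le x\bigr)=e^{-n(1-H_n(x))},
\]
which tends to $H(x)$. So each coordinate is a diffuse maximum. Construct $-Y_n$ in the same way from separate shocks, and reverse the signs of those shocks.
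\end{proof}

The d.f.\ $F_1(x)F_2(y)F_3(\min\{x,y\})$ of the Marshall model is max-infinitely divisible, so it arises from two diffuse maxima. To obtain the maxmin model we let some shocks act directly. The diffuse parts may depend on these shocks too.

\begin{corollary}\label{cor:rmm}
In a sequence of monotone shock models, let $X_n$ be a diffuse maximum and $Y_n$ a diffuse minimum, with limit d.f.'s $F$ and $G$. Let $Z_1,\dots,Z_k$ be distinct shocks whose d.f.'s $F_1,\dots,F_k$ do not depend on $n$, and put
\[
 \widetilde X_n=\max\{X_n,Z_1,\dots,Z_k\},\qquad \widetilde Y_n=\min\{Y_n,Z_1,\dots,Z_k\}.
\]
Then, at all continuity points $x$ of $F$ and $y$ of $G$,
\[
 \PP(\widetilde X_n\le x,\,\widetilde Y_n>y)\to F(x)(1-G(y))\prod_{i=1}^k\max\{0,F_i(x)-F_i(y)\}.
\]
For $k=1$ the limit is the maxmin model, and its reflection has an RMM copula.
\end{corollary}

\begin{proof}
We may assume $F(x)>0$ and $G(y)<1$. Take either of the two Poissonian arrays, with mean $\lambda$, and split it into $r$ groups of equal limiting mean, with unions $B_1,\dots,B_r$. Let $E$ be one of the events $\{Z_l>x\}$, $\{Z_l>y\}$. The shocks remain independent given $\one_E$, so \textbf{(H)} gives
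\[
 \Cov(B_i,B_j)\ge\Cov\bigl(\PP(B_i\,|\,\one_E),\PP(B_j\,|\,\one_E)\bigr)\ge|\Cov(E,B_i)|\,|\Cov(E,B_j)|.
\]
For $i\ne j$ the left side tends to $0$ by Lemma \ref{lem:group}. Also $|\Cov(E,B_j)|\le\PP(B_j)$. Hence
\[
 \limsup_n\Bigl(\sum_j|\Cov(E,B_j)|\Bigr)^2\le\frac{\lambda^2}r.
\]
Since $r$ is arbitrary, Lemma \ref{lem:newman} shows that the covariance of the events $\{y<Z_l\le x\text{ for all }l\}$ and $\{X_n\le x,\,Y_n>y\}$ tends to $0$. The formula now follows from Theorem \ref{thm:main}\textbf{(a)}.

For $k=1$ it describes the law of $(\max\{X,Z_1\},\min\{Y,Z_1\})$ with $X,Y,Z_1$ independent. This is the model of \cite{OmRu}, whose reflection is treated in \cite{KoOm}. Explicitly, with $u=F(x)F_1(x)$ and $v=(1-G(y))(1-F_1(y))$, the limit equals \eqref{rmm} for $f(u)=F(x)-u$ and $g(v)=1-G(y)-v$.
\end{proof}

A random vector is \emph{associated} if any two increasing events of that vector have nonnegative covariance \cite{EsPrWa}. By \textbf{(H)}, the terms in a monotone shock model are associated. This property alone does not suffice for our results.

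\begin{example}\label{ex:assoc}
Theorem \ref{thm:main}\textbf{(a)} fails if the terms are only assumed to be associated, even when the terms of each component are independent.
\end{example}

\begin{proof}
Let each of $\xi,\zeta\in\{0,1\}^n$ have independent coordinates with mean $1-2^{-1/n}$. Each vector is zero with probability $1/2$, so we can couple them so that exactly one of them is zero. Put $X_{nj}=\xi_j$ and $Y_{nj}=1-\zeta_j$. Conditions \textbf{(D1)}, \textbf{(D2)} and their analogues for minima hold. However, $\max_jX_{nj}=\min_jY_{nj}$, and this variable is uniform on $\{0,1\}$.

It remains to check that $(\xi,1-\zeta)$ is associated. In its support, every point with $\xi=0$ lies below every point with $\xi\ne0$. So an increasing event is, almost surely, of one of two kinds. Either it is contained in $\{\xi\ne0\}$ and is an increasing event of $\xi$, or it contains $\{\xi\ne0\}$ and is an increasing event of $1-\zeta$. Two events of the same kind have nonnegative covariance by \textbf{(H)}. Two events of different kinds are nested, so the same is true of them.
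\end{proof}

\section{Copulas with one diffuse component}\label{sec:ltd}

Following \cite{EsPr}, we call $Y$ \emph{left tail decreasing} in $X$ if $\PP(Y\le y\,|\,X\le x)$ is nonincreasing in $x$ for every $y$. For continuous margins and copula $C$, this says that $C(u,v)/u$ is nonincreasing in $u$.

\begin{theorem}\label{thm:ltd}
In a sequence of monotone shock models, let $X_n$ be a diffuse maximum and $Y_n$ any increasing variable. If $(X_n,Y_n)$ converges in distribution to $(X,Y)$, then $Y$ is left tail decreasing in $X$. Conversely, every copula $C$ for which $C(u,v)/u$ is nonincreasing in $u$ is the limit d.f.\ of such a sequence.
\end{theorem}

\begin{proof}
Let $F$ be the d.f.\ of $X$. Take continuity points $x<x'$ with $F(x)>0$, and a continuity point $y$ of the d.f.\ of $Y$. Put $\lambda=-\log F(x)$, $\lambda'=-\log F(x')$ and $E=\{Y_n>y\}$. Split the terms into $r$ groups whose exceedances of $x$ have limiting mean $\lambda/r$. Along a subsequence, their exceedances of $x'$ have limiting means $\lambda_j'\le\lambda/r$. Let $B_j$ and $B_j'\subseteq B_j$ be the events that a term of group $j$ exceeds $x$ and $x'$, respectively.

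Let $i\ne j$. Lemma \ref{lem:group} gives $\Cov(B_i,B_j)\to0$ and $\Cov(B_i',B_j')\to0$. We claim that also $\Cov(B_i,B_j')\to0$. Apply Theorem \ref{thm:counts} to the three arrays with unions $B_i,B_j,B_j'$, numbered $1,2,3$. In any subsequential limit the events $\{N_1=0\}$ and $\{N_2=0\}$ are independent, so no $K$ with $c_K>0$ contains both $1$ and $2$. Since $N_3\le N_2$, by \eqref{nested} no such $K$ contains both $1$ and $3$. The claim follows.

For large $n$, apply Theorem \ref{thm:sep} with $\varepsilon=r^{-2}$ to the events $B_j$, $B_j'$ and $E$. Keep the names for the new events, and replace $B_j'$ by $B_j'\cap B_j$. This does not increase the distance from the original law. The pairs $(B_j,B_j')$ now depend on disjoint sets of coins $R_j$, and the $B_j$ form an exact array with $L=\lambda+2$. Moreover,
\[
 \kappa:=\sum_j\PP(B_j\setminus B_j')=\sum_j\bigl(e^{-\lambda_j'}-e^{-\lambda/r}\bigr)+O(r^{-1})=\lambda-\lambda'+O(r^{-1}).
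\]
Let $S,S'$ be the counts of the $B_j$ and the $B_j'$. For $z\in(0,1]$ put $h=z^S\one_{\{S'=0\}}\one_E$ and $\psi(z)=\EE h$. In the coupling of Section \ref{sec:counts} for the events $B_j$, we have $S(\omega)-1\le S(\omega^*)$ and $\one_E(\omega)\ge\one_E(\omega^*)$. If $w\notin B_j'$, then also $S'(\omega)=S'(\omega^*)$. By \eqref{palm},
\[
 \psi'(z)=\frac{\langle h(\omega)\rangle}z\ge\bigl\langle\one_{\{w\notin B_j'\}}\,\EE[h\,|\,R_j](w^*)\bigr\rangle\ge\kappa\psi(z)-\frac L{\sqrt r}.
\]
Integrating the derivative of $e^{-\kappa z}\psi(z)$ over $(0,1)$ gives
\[
 \PP(S=0,\,E)\le e^{-\kappa}\,\PP(S'=0,\,E)+\frac L{\sqrt r}.
\]
As $r\to\infty$, this becomes
\[
 \PP(X\le x,\,Y>y)\le\frac{F(x)}{F(x')}\,\PP(X\le x',\,Y>y).
\]
By right continuity it holds for all thresholds with $F(x)>0$, which proves the first claim.

For the converse, fix $n$ and define continuous d.f.'s on $[0,1]$ by
\[
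 G_k(v)=\frac nk\,C\Bigl(\frac kn,v\Bigr),\qquad
 K_k(v)=n\Bigl(C\Bigl(\frac kn,v\Bigr)-C\Bigl(\frac{k-1}n,v\Bigr)\Bigr),\qquad 1\le k\le n.
\]
For $k\ge2$ we have $kG_k=(k-1)G_{k-1}+K_k$ and $G_k\le G_{k-1}$, so $K_k\le G_{k-1}$. Take independent shocks $V_1$, with d.f.\ $G_1$, and $\xi_1,\dots,\xi_n\in\{0,1\}$, with $\PP(\xi_k=1)=1/k$. Put
\[
 V_k=\max\bigl\{V_{k-1},\ \xi_k\,K_k^{-1}(G_{k-1}(V_{k-1}))\bigr\},\qquad 2\le k\le n,
\]
where $K_k^{-1}:[0,1]\to[0,1]$ is the quantile function. These variables are increasing. Suppose that $V_{k-1}$ has d.f.\ $G_{k-1}$. Then $K_k^{-1}(G_{k-1}(V_{k-1}))$ has d.f.\ $K_k$, and it is almost surely at least $V_{k-1}$ because $K_k\le G_{k-1}$. By induction, $V_k$ has d.f.\ $G_k$.

Let $X_n=\max_k(k\xi_k/n)$ and $Y_n=V_n$. The event $\{X_n\le k/n\}$ equals $\{\xi_{k+1}=\dots=\xi_n=0\}$. It has probability $k/n$, it is independent of $V_k$, and $Y_n=V_k$ on it. Thus $\PP(X_n\le k/n,\,Y_n\le v)=C(k/n,v)$, and the limit d.f.\ is $C$. The terms of $X_n$ are independent, and each exceeds $x>0$ with probability at most $1/(nx)$. So $X_n$ is a diffuse maximum.
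\end{proof}

\begin{example}
Every maxmin copula is the limit d.f.\ of a pair of increasing variables whose first component is a diffuse maximum. It is also the limit d.f.\ of a pair whose second component is a diffuse minimum. Unless it equals $\Pi$, no sequence has both properties.
\end{example}

\begin{proof}
By \cite{KoOm}, a maxmin copula can be written as $C(u,v)=u-C_{f,g}(u,1-v)$, where $f,g\ge0$ and both $f(u)/u$ and $g(v)/v$ are nonincreasing. By \eqref{rmm}, $C(u,v)/u$ is nonincreasing in $u$, so Theorem \ref{thm:ltd} gives the first claim. If $(U,V)$ has d.f.\ $C$, then $(1-V,1-U)$ has the maxmin copula with $f$ and $g$ exchanged. Apply the first claim to this pair and reverse the signs of the shocks to get the second. The last claim is Theorem \ref{thm:main}\textbf{(a)}.
\end{proof}

\end{document}
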